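\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Uad}{\mathcal{U}_{\rm ad}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Fc}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title[HJB with uncertainty under backward uniqueness]{The Hamilton--Jacobi--Bellman Equation for Optimal Control Problems with Uncertainty under Backward Uniqueness}
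\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Mayer problem in which one control, with values in a compact set, steers a family of differential equations indexed by an arbitrary probability space. The dynamics are measurable in time and parameter, continuous in state and control, and of linear growth. The terminal cost is a lower semi-continuous functional on $L^2$. Assuming backward uniqueness for relaxed controls, we prove that the lower semi-continuous envelope of the value function, if it omits the value $-\infty$, is the only lower semi-continuous solution of the Hamilton--Jacobi--Bellman equation that satisfies a pointwise calmness condition in time. The equation is imposed at almost every time, on subgradients that are proximal in the state and of first order in time. Nothing is required of horizontal normals. With forward uniqueness and convex velocity sets, the result applies to the value function itself. This removes the compactness and nondegeneracy hypotheses from a theorem of Aronna, Palladino and Sierra. It also corrects that theorem, since uniqueness fails if the subgradients are proximal in time as well. For uncontrolled systems, backward uniqueness is necessary for uniqueness to hold for all terminal costs.
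\end{abstract}

\maketitle

\section{Introduction}

This paper asks when the Hamilton--Jacobi--Bellman (HJB) equation determines the value function of a control problem whose dynamics and initial state depend on an unknown parameter. The parameter $\omega$ ranges over a probability space $(\Omega,\mathcal A,\mu)$, and the same control acts for all of its values. The state space is therefore $X:=L^2(\mu,\Omega;\R^n)$. For $s\in[0,T]$ and $\varphi\in X$, the problem is
\[
(P)_{s,\varphi}\qquad
\begin{cases}
\text{minimize } \J(x(T,\cdot))\ \text{ subject to}\\
\dot x(t,\omega)=f(t,x(t,\omega),u(t),\omega),\quad u(t)\in U(t)\quad\text{a.e. } t\in[s,T],\\
x(s,\omega)=\varphi(\omega).
\end{cases}
\]
The model cost is the average $\J(\varphi)=\int_\Omega g(\varphi(\omega),\omega)\,d\mu(\omega)$. We allow any lower semi-continuous (l.s.c.) $\J:X\to(-\infty,+\infty]$, which covers closed end-point constraints.

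Such problems appear under the names of averaged \cite{Zuazua}, Riemann--Stieltjes \cite{Ross} and ensemble \cite{Scagliotti} control. Necessary conditions are given in \cite{BK}. Recent work on control-affine systems treats risk-averse costs \cite{SS} and sample average approximation \cite{AMS}.

Let $V(s,\varphi)$ be the infimum in $(P)_{s,\varphi}$. The associated HJB equation is
\begin{equation}\label{HJB}
V_t+H(t,\varphi,V_\varphi)=0,\qquad V(T,\cdot)=\J,
\end{equation}
where $H(t,\varphi,p):=\min_{u\in U(t)}\langle p,f(t,\varphi(\cdot),u,\cdot)\rangle$. The closest earlier work is that of Aronna, Palladino and Sierra \cite{APS}. Their main theorem states that $V$ is the only l.s.c.\ function, bounded from below, whose proximal subgradients satisfy \eqref{HJB} at almost every time. Their proof also requires the competing solution to have an absolutely continuous epigraph. Their hypotheses include the following:
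\begin{itemize}
\item $\Omega$ is a compact metric space, $f$ is continuous in $\omega$ and uniformly Lipschitz in $x$, and the velocity sets are convex;
\item either $\mu$ is uniformly positive on balls and $f$ has a global modulus of continuity in $\omega$, or all velocities lie in one compact subset of $X$;
\item the times at which some proximal normal cone to $\epi V$ is nontrivial and horizontal form a null set.
\end{itemize}
The last hypothesis is a nondegeneracy condition on the unknown function $V$.

Our main result, Theorem \ref{main}, uses none of these three hypotheses. We assume Carath\'eodory dynamics of linear growth, a compact control space, and backward uniqueness for the equations in $\R^n$ driven by relaxed controls. Let $V_*$ be the l.s.c.\ envelope of $V$. We prove that an l.s.c.\ function $W>-\infty$ with $W(T,\cdot)=\J$ equals $V_*$ if and only if it is \emph{calm} and its \emph{mixed subgradients} satisfy the equation at almost every time. Calmness is a pointwise condition implied by absolute continuity of the epigraph. Mixed subgradients are proximal in the state and of first order in time. No global lower bound is imposed on $W$. If forward uniqueness also holds and the velocity sets are convex, then $V_*=V>-\infty$. In particular, this is so under the hypotheses of \cite{APS}.

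The subdifferential has to be changed. Example \ref{counter} shows that the uniqueness assertion of \cite{APS} fails as stated, even for $f=0$, $g=0$ and Lipschitz solutions. We also show that, for uncontrolled systems, backward uniqueness is necessary for the equation to have a unique solution for every bounded l.s.c.\ cost (Proposition \ref{necessity}).

The theory of l.s.c.\ solutions goes back to Barron and Jensen \cite{BJ} and Frankowska \cite{Fr}. For data measurable in time, Ishii \cite{Ishii} treated continuous solutions, and Frankowska, Plaskacz and Rze\.zuchowski \cite{FPR} treated l.s.c.\ ones. The results of \cite{FPR}, and their extensions to state constraints \cite{BF,Basco}, concern finite-dimensional dynamics that are locally Lipschitz in the state. For l.s.c.\ solutions they use contingent derivatives or the whole normal cone to the epigraph, horizontal vectors included. Bettiol and Vinter \cite{BV} obtain proximal characterizations when the dynamics have one-sided limits at every time. In infinite dimensions, Jiang and Keller \cite{JK} study l.s.c.\ solutions for locally monotone evolution equations through tangency conditions. When $\Omega$ is a point, Theorem \ref{main} sharpens the characterization of \cite{FPR} for control systems of the above form: horizontal normals are redundant, calmness suffices, and backward uniqueness replaces the Lipschitz condition.

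The main tool is a version of the Clarke--Ledyaev mean value inequality \cite{CL} in which a null set of times is ignored (Theorem \ref{mvi}). To prove it, we add to the test function a monotone function of Zahorski \cite{Zah} whose derivative is infinite on that set. Calmness then keeps the minimum point away from the exceptional times. This inequality yields approximate invariance, in the spirit of \cite{CLR}, without any Lipschitz condition. Backward uniqueness, applied separately for each $\omega$, turns approximate trajectories into exact ones.

Section \ref{sec:dpp} proves a stability lemma and the Dynamic Programming Principle for $V_*$. Section \ref{sec:ex} treats compactness of trajectories and the equality $V_*=V$. Section \ref{sec:inv} contains the invariance principle, the main theorem and the counterexamples. Three technical lemmas are proved in the appendices.

\subsection{Notation, assumptions and definitions}

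The standing hypotheses, denoted by {\bf (H)}, are the following.
\begin{itemize}
\item[(i)] $(\Omega,\mathcal A,\mu)$ is a probability space, which we may take to be complete.
\item[(ii)] $(\bU,d)$ is a compact metric space, and $U:[0,T]\leadsto\bU$ is Lebesgue measurable with nonempty closed values.
\item[(iii)] $f:[0,T]\times\R^n\times\bU\times\Omega\to\R^n$ is product measurable in $(t,\omega)$ and continuous in $(x,u)$. For some integrable $c:[0,T]\to[1,\infty)$,
\[
|f(t,x,u,\omega)|\le c(t)(1+|x|).
\]
\item[(iv)] $\J:X\to(-\infty,+\infty]$ is l.s.c.\ for the norm topology.
\end{itemize}
The norm of $X$ is $\|\cdot\|$, and $\B_r(\varphi)$ is the closed ball of center $\varphi$ and radius $r$. The Hausdorff distance is $d_H$. We put $\kappa:=\exp\int_0^Tc$ and $\inf\emptyset:=+\infty$.

Let $\Uad$ be the set of measurable selections of $U$. A \emph{relaxed control} is a measurable map $\nu$ from $[0,T]$ to the probability measures on $\bU$ such that $\nu(t)$ is carried by $U(t)$ for a.e.\ $t$. We give the set $\Rel$ of relaxed controls the weak$^*$ topology of $L^1(0,T;C(\bU))^*$. It is compact and metrizable, and $\Uad$ is dense in it \cite[Ch.~IV]{Warga}. A measure in the control argument of $f$ means integration against that measure.

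For $\nu\in\Rel$ and $\omega\in\Omega$, consider the equation in $\R^n$
\begin{equation}\label{ode}
\dot y(t)=f(t,y(t),\nu(t),\omega).
\end{equation}
By Carath\'eodory's theorem and linear growth, solutions exist through every point and extend to $[0,T]$. Backward and forward uniqueness are the following conditions.
\begin{itemize}
\item[{\bf (BU)}] For every $\nu\in\Rel$ and $\mu$-a.e.\ $\omega$, two solutions of \eqref{ode} that agree at a time $\tau$ agree on $[0,\tau]$.
\item[{\bf (FU)}] The same holds with $[\tau,T]$ in place of $[0,\tau]$.
\end{itemize}
Both hold if, for each $\omega$ and $j$, the map $f(t,\cdot,u,\omega)$ is Lipschitz on $\{|x|\le j\}$ with a constant $k_{j,\omega}(t)$ that is integrable in $t$. No uniformity in $\omega$ is needed. An example is $f=\sin(\omega x^2)+u$ with Gaussian $\omega$. The standing hypotheses of \cite{APS} imply {\bf (H)}, {\bf (BU)} and {\bf (FU)}, after normalizing $\mu$ and setting $f=0$ on a null set of times.

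We write $f(t,\varphi,u)$ for the element $f(t,\varphi(\cdot),u,\cdot)$ of $X$. Its norm is at most $c(t)(1+\|\varphi\|)$, and it is continuous in $(\varphi,u)$ by dominated convergence. Hence the sets
\[
F(t,\varphi):=f(t,\varphi,U(t)),\qquad \Fc(t,\varphi):=\overline{\rm co}\,F(t,\varphi)
\]
are compact. The second consists of the vectors $f(t,\varphi,\nu)$, where $\nu$ is a probability measure on $U(t)$. Some statements use the condition
\begin{itemize}
\item[{\bf (C)}] for a.e.\ $t$, the set $F(t,\varphi)$ is convex for all $\varphi\in X$.
\end{itemize}

An \emph{arc} is an element of $W^{1,1}([a,b];X)$. As usual, we identify Bochner integrable functions with jointly measurable representatives, so that $x(\cdot,\omega)$ is absolutely continuous for a.e.\ $\omega$. The \emph{residual} and the \emph{defect} of an arc are
\[
\rho(x,\nu):=\int_a^b\|\dot x-f(t,x,\nu(t))\|\,dt,\qquad
\Delta(x):=\int_a^b\dist(\dot x,\Fc(t,x))\,dt .
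\]
By measurable selection of minimizers \cite[Ch.~8]{AF}, $\Delta(x)=\min_{\nu\in\Rel}\rho(x,\nu)$. Gr\"onwall's lemma gives
\begin{equation}\label{gronwall}
1+\|x(s)\|\le\kappa\big(1+\|x(t)\|+\Delta(x)\big)\qquad\text{for all } s,t\in[a,b].
\end{equation}
An arc is a \emph{trajectory} if $\rho(x,u)=0$ for some $u\in\Uad$, and a \emph{relaxed trajectory} if $\Delta(x)=0$. Let $S_{[t,T]}(\varphi)$ be the set of trajectories on $[t,T]$ with $x(t)=\varphi$. Then
\[
V(t,\varphi):=\inf\{\J(x(T)):x\in S_{[t,T]}(\varphi)\},
\]
and $V_*:[0,T]\times X\to[-\infty,+\infty]$ is the largest l.s.c.\ function below $V$.

\section{Dynamic Programming Principle}\label{sec:dpp}

In this section we assume {\bf (H)} and {\bf (BU)}. Two lemmas take the place of the usual Lipschitz estimates.

\begin{lemma}\label{back}
For $\tau\in[0,T]$, $\varphi\in X$ and $\nu\in\Rel$, there is an arc $x$ on $[0,\tau]$ with $x(\tau)=\varphi$ and $\rho(x,\nu)=0$. Under {\bf (FU)} there is such an arc on $[0,T]$.
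\end{lemma}

\begin{proof}
Define, step by step backwards from $\tau$,
\[
y_k(t,\omega)=\varphi(\omega)-\int_{\min\{t+1/k,\tau\}}^{\tau}f(\sigma,y_k(\sigma,\omega),\nu(\sigma),\omega)\,d\sigma .
\]
These functions are measurable and bounded by $\kappa(1+|\varphi(\omega)|)$. For fixed $\omega$ they are equicontinuous, and every uniform cluster point solves \eqref{ode} with value $\varphi(\omega)$ at $\tau$. By {\bf (BU)} the whole sequence converges for a.e.\ $\omega$. The limit is thus measurable and is the required arc. Under {\bf (FU)} the same argument works on $[\tau,T]$.
\end{proof}

In particular, an arc can be extended back to time $0$, with any prescribed control, without increasing its residual.

\begin{lemma}[Stability]\label{stab}
Let $0\le t\le\tau\le T$ and let $x_k,y_k$ be arcs on $[0,\tau]$. Suppose that $x_k(t)$ converges in $X$, that $\nu_k$ and $\nu_k'$ converge to the same $\nu\in\Rel$, and that $\rho(x_k,\nu_k)+\rho(y_k,\nu_k')\to0$. If $x_k(\tau)-y_k(\tau)\to0$, then $x_k-y_k\to0$ in $C([0,\tau];X)$. Under {\bf (FU)}, one may assume $x_k(t)-y_k(t)\to0$ instead.
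\end{lemma}

\begin{proof}
Let $\theta\in\{\tau,t\}$ be the time at which the difference tends to zero. Put
\[
E_k(\omega):=\int_0^\tau\big(|\dot x_k-f(\sigma,x_k,\nu_k,\omega)|+|\dot y_k-f(\sigma,y_k,\nu_k',\omega)|\big)\,d\sigma .
\]
By Minkowski's inequality, $E_k\to0$ in $L^2(\mu)$. The hypotheses pass to subsequences, so it is enough to prove the conclusion along a subsequence. We may thus assume that $E_k$ and $|x_k(\theta)-y_k(\theta)|$ tend to zero a.e., and that they and $|x_k(t)|$ are dominated by one function in $L^2(\mu)$. Gr\"onwall's lemma for fixed $\omega$, applied first to $x_k$ and then to $y_k$, gives $R\in L^2(\mu)$ with
\[
|x_k(\sigma,\omega)|+|y_k(\sigma,\omega)|\le R(\omega)\qquad\text{for all }k,\sigma\text{ and a.e. }\omega .
\]

Fix $\omega$ outside a null set. The functions $x_k(\cdot,\omega)$ and $y_k(\cdot,\omega)$ are within $E_k(\omega)$ of a bounded equicontinuous family. So every subsequence has a further subsequence along which they converge uniformly, say to $x$ and $y$. Along it,
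\[
\int_0^\tau\max_{u\in\bU}|f(\sigma,x_k(\sigma,\omega),u,\omega)-f(\sigma,x(\sigma),u,\omega)|\,d\sigma\to0
\]
by dominated convergence. Testing $\nu_k\to\nu$ on $\mathbf 1_{[0,s]}(\sigma)f(\sigma,x(\sigma),u,\omega)$, for $s\le\tau$, shows that $x$ solves \eqref{ode}. So does $y$, and $x(\theta)=y(\theta)$. The uniqueness hypotheses give $x=y$. Therefore $\max_\sigma|x_k(\sigma,\omega)-y_k(\sigma,\omega)|\to0$ for a.e.\ $\omega$, and dominated convergence concludes the proof.
\end{proof}

\begin{theorem}[Dynamic Programming Principle]\label{dpp}
Under {\bf (H)} and {\bf (BU)}, the following hold.
\begin{itemize}
\item[i)] For each $t$, $V_*(t,\cdot)$ is the l.s.c.\ envelope of $V(t,\cdot)$. In particular, $V_*(T,\cdot)=\J$.
\item[ii)] If $x$ is a trajectory on $[s,t]$, then $V_*(s,x(s))\le V_*(t,x(t))$.
\item[iii)] If $V_*(t,\varphi)<\alpha$ and $\eps>0$, there is a trajectory $x$ on $[t,T]$ with $\|x(t)-\varphi\|<\eps$ and $V_*(s,x(s))<\alpha$ for all $s\in[t,T]$.
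\item[iv)] If $x_k$ are arcs on $[t,T]$ with $x_k(t)\to\varphi$ and $\Delta(x_k)\to0$, then $V_*(t,\varphi)\le\liminf_k\J(x_k(T))$.
\end{itemize}
\end{theorem}

\begin{proof}
i) Let $(t_k,\varphi_k)\to(t,\varphi)$ and $x_k\in S_{[t_k,T]}(\varphi_k)$. Extend $x_k$ to a trajectory on $[0,T]$. By \eqref{gronwall} these trajectories are equicontinuous, so $x_k(t)\to\varphi$. Since $V(t,x_k(t))\le\J(x_k(T))$, the envelope of $V(t,\cdot)$ at $\varphi$ is at most $V_*(t,\varphi)$. The opposite inequality is clear.

ii) Extend $x$ to $[0,t]$ and let $u$ be its control. By i), there are $\varphi_k\to x(t)$ with $V(t,\varphi_k)\to V_*(t,x(t))$. Let $y_k$ be a trajectory on $[0,t]$ with control $u$ and $y_k(t)=\varphi_k$. Concatenation gives $V(s,y_k(s))\le V(t,\varphi_k)$, and Lemma \ref{stab} gives $y_k(s)\to x(s)$.

iii) By i), there is a trajectory with $\|x(t)-\varphi\|<\eps$ and $\J(x(T))<\alpha$. Along it, $V_*(s,x(s))\le\J(x(T))$.

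iv) Pass to a subsequence that realizes the lower limit. Choose $\nu_k$ with $\rho(x_k,\nu_k)=\Delta(x_k)$ and extend $x_k$ to $[0,T]$ with this control. We may assume $\nu_k\to\nu$. Take $u_k\in\Uad$ with $u_k\to\nu$, and let $y_k$ be a trajectory with control $u_k$ and $y_k(T)=x_k(T)$. Then $V(t,y_k(t))\le\J(x_k(T))$, and $y_k(t)\to\varphi$ by Lemma \ref{stab}.
\end{proof}

\section{Existence of Optimal Controls}\label{sec:ex}

\subsection{Compactness of the set of trajectories}
With uniqueness in both directions, compactness needs no topology on $\Omega$. For globally Lipschitz control-affine systems, the passage from convergence for each $\omega$ to convergence in norm is carried out in \cite[Proposition 2.3]{SS}. Lemma \ref{stab} rests on the same idea.

\begin{theorem}\label{compact}
Assume {\bf (H)}, {\bf (BU)} and {\bf (FU)}, and fix $t\in[0,T]$. For $\varphi\in X$ and $\nu\in\Rel$, there is exactly one arc $x_{\varphi,\nu}$ on $[t,T]$ that starts at $\varphi$ and satisfies $\rho(x_{\varphi,\nu},\nu)=0$. The map $(\varphi,\nu)\mapsto x_{\varphi,\nu}$ is continuous into $C([t,T];X)$. The set $\{x_{\varphi,\nu}:\nu\in\Rel\}$ is compact and is the closure of $S_{[t,T]}(\varphi)$. Under {\bf (C)} it equals $S_{[t,T]}(\varphi)$.
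\end{theorem}

\begin{proof}
Existence is Lemma \ref{back}. Uniqueness and continuity follow from the last assertion of Lemma \ref{stab}. The set $\Rel$ is compact and $\Uad$ is dense in it, which gives the statement on the closure. Under {\bf (C)}, a relaxed trajectory satisfies $\dot x(\sigma)\in F(\sigma,x(\sigma))$ a.e. A measurable minimizer of $u\mapsto\|\dot x(\sigma)-f(\sigma,x(\sigma),u)\|$ over $U(\sigma)$ is then a control for it.
\end{proof}

\subsection{Lower semi-continuity of the value function}

\begin{theorem}\label{lsc}
Under {\bf (H)}, {\bf (BU)} and {\bf (FU)},
\[
V_*(t,\varphi)=\min_{\nu\in\Rel}\J(x_{\varphi,\nu}(T))>-\infty .
\]
If {\bf (C)} holds, then $V=V_*$ and optimal controls exist. If $\J$ is finite and continuous, then $V=V_*$ as well.
\end{theorem}

\begin{proof}
Theorem \ref{dpp} iv) gives $V_*(t,\varphi)\le\J(x_{\varphi,\nu}(T))$ for every $\nu$. By Theorem \ref{dpp} i), there are $\varphi_k\to\varphi$ and $u_k\in\Uad$ with $\J(x_{\varphi_k,u_k}(T))\to V_*(t,\varphi)$. Along a subsequence, $u_k\to\nu$. Theorem \ref{compact} and the lower semi-continuity of $\J$ yield $\J(x_{\varphi,\nu}(T))\le V_*(t,\varphi)$. The last two assertions follow from the last two assertions of Theorem \ref{compact}.
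\end{proof}

Without {\bf (FU)}, estimate \eqref{gronwall} still gives $V_*>-\infty$ whenever $\J$ is bounded from below on bounded sets.

\section{Invariance Principles and Proximal Analysis}\label{sec:inv}

Throughout this section, $W:[0,T]\times X\to(-\infty,+\infty]$ is l.s.c., $\dom W$ is the set where it is finite, and
\[
P_W(t):=\{(\varphi,\alpha)\in X\times\R:W(t,\varphi)\le\alpha\}.
\]

\begin{definition}[Mixed subgradients]
Let $(t,\varphi)\in\dom W$ with $0<t<T$. We write $(\xi_t,\xi)\in\partial_MW(t,\varphi)$ if there are $\lambda\ge0$ and a function $e(h)=o(|h|)$ such that
\[
W(s,\psi)\ge W(t,\varphi)+\xi_t(s-t)+\langle\xi,\psi-\varphi\rangle-\lambda\|\psi-\varphi\|^2-e(s-t)
\]
for all $(s,\psi)$ near $(t,\varphi)$. Outside $\dom W$ the set $\partial_MW$ is empty.
\end{definition}

The choice $e(h)=\lambda h^2$ gives the proximal subdifferential $\partial_PW$. Thus $\partial_MW$ lies between $\partial_PW$ and the Fr\'echet subdifferential. We also use the Fr\'echet normal cone $N^F_E(z)$, which consists of the $\zeta$ such that $\langle\zeta,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in E$, and the contingent epiderivative
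\[
D_\uparrow W(t,\varphi)(\pm1,v):=\liminf_{h\downarrow0,\ (\tau,v')\to(\pm1,v)}\frac{W(t+h\tau,\varphi+hv')-W(t,\varphi)}{h}.
\]

An equation imposed at almost every time does not detect singular functions of $t$, so some regularity in time is needed. Put $\ex(A,A'):=\sup_{z\in A}\dist(z,A')$, with $\ex(\emptyset,A'):=0$.

\begin{definition}[Absolute continuity \cite{FPR,APS}]
The map $P_W$ is \emph{absolutely continuous} if, for each bounded $B\subset X\times\R$ and $\eps>0$, there is $\delta>0$ such that
\[
\sum_i\big[\ex(P_W(t_i)\cap B,P_W(s_i))+\ex(P_W(s_i)\cap B,P_W(t_i))\big]<\eps
\]
for every finite family of disjoint intervals $(t_i,s_i)$ of total length less than $\delta$.
\end{definition}

\begin{definition}[Calmness]\label{calm}
We call $W$ \emph{right calm} if there is an integrable $m:[0,T]\to[1,\infty)$ such that
\[
\liminf_{s\downarrow t}\frac{\dist\big((\varphi,W(t,\varphi)),P_W(s)\big)}{\big|\int_t^sm\big|}<\infty
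\]
for every $(t,\varphi)\in\dom W$ with $t<T$. We call it \emph{left calm} if the same holds with $s\uparrow t$ and $t>0$, and \emph{calm} if it is both.
\end{definition}

No uniformity in $(t,\varphi)$ is required. If $P_W$ is absolutely continuous, then $W$ is calm (Lemma \ref{ACcalm}). Bounds of this kind at exceptional times are used by Bothe in viability theory \cite{Bothe92,Bothe26}, together with tangency conditions at the remaining times.

The next proof relies on two classical results.

\smallskip
\noindent\emph{Stegall's principle} \cite[Ch.~1, \S4]{CLSW}. Let $Q$ be a closed bounded subset of a Hilbert space. Let $\Psi:Q\to(-\infty,+\infty]$ be l.s.c., bounded from below and not identically $+\infty$. Then $\Psi+\langle\zeta,\cdot\rangle$ attains its minimum on $Q$ for a dense set of $\zeta$.

\smallskip
\noindent\emph{Zahorski's lemma} (\cite{Zah}; see Appendix \ref{app:zah}). For each bounded null set $N\subset\R$, there is a continuous nondecreasing $z:\R\to\R$ that has a derivative in $[0,+\infty]$ at every point, with $z'=+\infty$ on $N$.

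\begin{theorem}[Mean value inequality]\label{mvi}
Let $W$ be right calm, $0\le a<b\le T$, $(a,\varphi_0)\in\dom W$ and $r>0$. Let $K\subset X$ be nonempty, compact and convex, and let $w:[a,b]\to[0,\infty)$ be integrable. Put
\begin{gather*}
G(t,p):=\min_{v\in K}\langle p,v\rangle-w(t)\|p\|,\\
Z(t):=\varphi_0+(t-a)K+\Big(\int_a^tw\Big)\B_1(0).
\end{gather*}
Suppose that $W$ is bounded from below on $Q:=[a,b]\times\B_r(\varphi_0)$ and that $Z(t)\subset\B_{r/2}(\varphi_0)$ for all $t\in[a,b]$. Suppose also that, for a.e.\ $t\in(a,b)$,
\begin{equation}\label{Gineq}
\xi_t+G(t,\xi)\le0\quad\text{whenever }\|\varphi-\varphi_0\|<r\text{ and }(\xi_t,\xi)\in\partial_MW(t,\varphi).
\end{equation}
Then for every $\delta>0$ there is $\varphi\in X$ with
\[
\dist(\varphi,Z(b))\le\delta,\qquad W(b,\varphi)\le W(a,\varphi_0)+\delta .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the penalty in the state.} The function $G(t,\cdot)$ is concave, positively homogeneous and Lipschitz with constant $\ell(t):=w(t)+\max_{v\in K}\|v\|$. The set $Z(t)$ is closed and convex, and the minimum of $\langle p,\cdot\rangle$ over it is $\langle p,\varphi_0\rangle+\int_a^tG(\sigma,p)\,d\sigma$. Hence the continuous function $\Phi(t,\varphi):=\frac12\dist(\varphi,Z(t))^2$ equals $\max_{p\in X}A(t,\varphi,p)$, where
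\[
A(t,\varphi,p):=\langle p,\varphi_0-\varphi\rangle+\int_a^tG(\sigma,p)\,d\sigma-\tfrac12\|p\|^2 .
\]
Let $p$ be the maximizer at $(t,\varphi)$. Strong concavity gives $A(t,\varphi,p')\le\Phi(t,\varphi)-\frac12\|p'-p\|^2$ for all $p'$. Moreover,
\[
A(s,\psi,p')=A(t,\varphi,p')-\langle p',\psi-\varphi\rangle+\int_t^sG(\sigma,p')\,d\sigma .
\]
Replacing $p'$ by $p$ in the last two terms changes them by at most $\|p'-p\|(\|\psi-\varphi\|+|\int_t^s\ell|)$. Maximizing over $p'$, we obtain, for all $s\in[a,b]$ and $\psi\in X$,
\begin{equation}\label{Phi}
\begin{split}
\Phi(s,\psi)-\Phi(t,\varphi)\le{}&-\langle p,\psi-\varphi\rangle+\int_t^sG(\sigma,p)\,d\sigma\\
&+\|\psi-\varphi\|^2+\Big|\int_t^s\ell\Big|^2 .
\end{split}
\end{equation}

\emph{Step 2: the penalty in time.} Calmness is preserved when $m$ is increased, so we may assume $m\ge\ell$ on $[a,b]$. Put $M(t):=\int_a^tm$. Let $N\subset[a,b]$ be a null set that contains $a$, the times at which \eqref{Gineq} fails, and all times that are not Lebesgue points of both $m$ and $w$. Since $M$ is absolutely continuous, $M(N)$ is null. Let $z$ be given by Zahorski's lemma for $M(N)$, and put $h:=M+z\circ M$.

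\emph{Step 3: minimization.} Let $\eta>0$. By Stegall's principle, there is $(\beta,q)\in\R\times X$ with $|\beta|+\|q\|<\eta$ such that
\[
\Psi(s,\psi):=W(s,\psi)+\eta^{-1}\Phi(s,\psi)-\eta h(s)+\beta s+\langle q,\psi\rangle
\]
attains its minimum on $Q$ at some $(t,\varphi)$. Comparison with $(a,\varphi_0)$ gives
\[
W(t,\varphi)+\eta^{-1}\Phi(t,\varphi)\le W(a,\varphi_0)+\eta\big(h(b)-h(a)+T+r\big).
\]
As $W$ is bounded from below on $Q$, we can fix $\eta$ so small that
\[
\dist(\varphi,Z(t))<\min\{\delta,r/2\},\qquad W(t,\varphi)\le W(a,\varphi_0)+\delta .
\]
In particular, $\|\varphi-\varphi_0\|<r$. It remains to prove that $t=b$. Suppose that $t<b$.

\emph{Step 4: the case $z'(M(t))=+\infty$.} By right calmness there are $L$, $s_k\downarrow t$ and $\psi_k$ such that, with $d_k:=M(s_k)-M(t)$,
\[
\|\psi_k-\varphi\|\le Ld_k,\qquad W(s_k,\psi_k)\le W(t,\varphi)+Ld_k .
\]
For large $k$, $(s_k,\psi_k)\in Q$. Both $s_k-t$ and $\int_t^{s_k}\ell$ are at most $d_k$. So \eqref{Phi} gives a constant $L'$ with
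\[
\Psi(s_k,\psi_k)-\Psi(t,\varphi)\le L'd_k-\eta\big[z(M(t)+d_k)-z(M(t))\big].
\]
The right-hand side is negative for large $k$, which contradicts minimality.

\emph{Step 5: the case $z'(M(t))<+\infty$.} Now $t\notin N$. Hence $t>a$, and $h'(t)$ exists, is finite and is at least $m(t)$. Moreover,
\[
\int_t^sG(\sigma,p)\,d\sigma=(s-t)G(t,p)+o(|s-t|),\qquad\int_t^s\ell=O(|s-t|).
\]
The inequality $\Psi(s,\psi)\ge\Psi(t,\varphi)$ and \eqref{Phi} therefore show that $(\xi_t,\xi)\in\partial_MW(t,\varphi)$, where
\[
\xi_t:=-G(t,p/\eta)+\eta h'(t)-\beta,\qquad\xi:=p/\eta-q .
\]
But then
\[
\xi_t+G(t,\xi)\ge\eta m(t)-|\beta|-\ell(t)\|q\|\ge m(t)\big(\eta-|\beta|-\|q\|\big)>0,
\]
which contradicts \eqref{Gineq}. Hence $t=b$.
\end{proof}

To apply this inequality we freeze the dynamics at a point. The next lemma, proved in Appendix \ref{app:reg}, allows us to do so outside one null set of times, the same for all states.

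\begin{lemma}[Regular times]\label{regular}
Under {\bf (H)}, there is a set $I\subset(0,T)$ of full measure with the following property. For $t\in I$, $\varphi\in X$ and $\eta>0$, there are $r>0$ and an integrable $w:[0,T]\to[0,\infty)$ such that
\[
\limsup_{s\to t}\frac1{s-t}\int_t^sw\le\eta,
\]
and $\|f(\sigma,\psi,u)-f(t,\varphi,u')\|\le w(\sigma)$ whenever $\psi\in\B_r(\varphi)$ and $d(u,u')\le d_H(U(\sigma),U(t))$. In particular,
\[
d_H\big(\Fc(\sigma,\psi),\Fc(t,\varphi)\big)\le w(\sigma)\qquad\text{for }\sigma\in[0,T],\ \psi\in\B_r(\varphi).
\]
\end{lemma}

\begin{theorem}[Approximate weak invariance]\label{inv}
Assume {\bf (H)}. Let $W$ be right calm, and suppose that, for a.e.\ $t$,
\begin{equation}\label{super}
\xi_t+H(t,\varphi,\xi)\le0\qquad\text{for all }\varphi\in X,\ (\xi_t,\xi)\in\partial_MW(t,\varphi).
\end{equation}
Let $(t_0,\varphi_0)\in\dom W$, $t_1\in[t_0,T]$ and $\eps\in(0,1)$. Then there is an arc $x$ on $[t_0,t_1]$ with
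\[
x(t_0)=\varphi_0,\qquad\Delta(x)\le\eps,\qquad W(t_1,x(t_1))\le W(t_0,\varphi_0)+\eps .
\]
\end{theorem}

\begin{proof}
We use the maximal extension argument that is standard in viability theory. Put $R:=\kappa(2+\|\varphi_0\|)$ and take $\eta>0$ with $3\eta(2T+R+1)\le\eps$. Choose a relatively open set $O\supset[0,T]\setminus I$ with $\int_Oc\le\eta$, and put
\[
\gamma:=2\eta+(R+1)\,c\,\mathbf 1_O .
\]
Then $3\int_0^T\gamma\le\eps$. Consider the arcs $x$, defined on intervals $[t_0,\tau]\subset[t_0,t_1]$, such that
\begin{equation}\label{family}
x(t_0)=\varphi_0,\quad\Delta(x)\le3\int_{t_0}^\tau\gamma,\quad W(\tau,x(\tau))\le W(t_0,\varphi_0)+3\int_{t_0}^\tau\gamma .
\end{equation}
Order them by extension. The family contains the trivial arc with $\tau=t_0$. By \eqref{gronwall}, its members satisfy $1+\|x\|\le R$ and $\int\|\dot x\|\le1+R\int_0^Tc$. So the union of a chain extends to an arc on a closed interval, and this arc satisfies \eqref{family} because $W$ is l.s.c. By Zorn's lemma there is a maximal arc $x$, defined on $[t_0,\tau]$. It is enough to show that $\tau=t_1$.

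Suppose that $\tau<t_1$ and put $\varphi:=x(\tau)$. If $\tau\in I$, let $K:=\Fc(\tau,\varphi)$ and take $r,w$ from Lemma \ref{regular}. If $\tau\notin I$, let $K:=\{0\}$, $r:=1$ and $w:=(R+1)c$. In both cases,
\begin{equation}\label{freeze}
d_H(\Fc(\sigma,\psi),K)\le w(\sigma)\qquad\text{for }\psi\in\B_r(\varphi),
\end{equation}
and $\int_\tau^bw\le\int_\tau^b\gamma$ for all $b>\tau$ close to $\tau$. By \eqref{freeze}, $G(\sigma,p)\le H(\sigma,\psi,p)$ for $\psi\in\B_r(\varphi)$, so \eqref{super} implies \eqref{Gineq}.

Since $W$ is l.s.c., it is bounded from below near $(\tau,\varphi)$. Decrease $r$, and then choose $b\in(\tau,t_1]$ close to $\tau$, so that Theorem \ref{mvi} applies with base point $(\tau,\varphi)$. For $\delta:=\min\{r/2,\eta(b-\tau)\}$ it gives a point
\[
\psi=\varphi+(b-\tau)v+\zeta\in\B_r(\varphi),\qquad v\in K,\quad\|\zeta\|\le\int_\tau^bw+\delta,
\]
with $W(b,\psi)\le W(\tau,\varphi)+\delta$. Extend $x$ affinely to $[\tau,b]$ so that $x(b)=\psi$. By \eqref{freeze}, the defect increases by at most
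\[
\|\zeta\|+\int_\tau^bw\le2\int_\tau^bw+\delta\le3\int_\tau^b\gamma .
\]
The extended arc satisfies \eqref{family}, which contradicts maximality.
\end{proof}

\subsection{Invariance properties and the HJB equation}

We first show that $V_*$ solves the equation in a strong sense.

\begin{proposition}\label{solves}
Assume {\bf (H)}, {\bf (BU)} and $V_*>-\infty$, and put $W:=V_*$. For $s,t\in[0,T]$ and $(\varphi,\alpha)\in P_W(t)$,
\begin{equation}\label{epiAC}
\dist\big((\varphi,\alpha),P_W(s)\big)\le\kappa(1+\|\varphi\|)\Big|\int_t^sc\Big| .
\end{equation}
Thus $P_W$ is absolutely continuous. Moreover, for $t\in I$ and $(t,\varphi)\in\dom W$,
\begin{equation}\label{contingent}
\begin{aligned}
&D_\uparrow W(t,\varphi)(1,v)\le0&&\text{for some }v\in\Fc(t,\varphi),\\
&D_\uparrow W(t,\varphi)(-1,-v)\le0&&\text{for all }v\in F(t,\varphi).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
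For $s<t$, follow a trajectory backwards from $(t,\varphi)$ and use Theorem \ref{dpp} ii) and \eqref{gronwall}. For $s>t$, Theorem \ref{dpp} iii) gives a trajectory with $\|x(t)-\varphi\|<\eps$ and $(x(s),\alpha+\eps)\in P_W(s)$. Use \eqref{gronwall} and let $\eps\to0$. This proves \eqref{epiAC}.

Let $t\in I$ and $K:=\Fc(t,\varphi)$. For small $h>0$, Theorem \ref{dpp} iii) gives a trajectory $x_h$ with
\[
\|x_h(t)-\varphi\|\le h^2,\qquad W(t+h,x_h(t+h))\le W(t,\varphi)+h^2 .
\]
Put $v_h:=(x_h(t+h)-\varphi)/h$. Given $\eta>0$, take $r,w$ from Lemma \ref{regular}. For small $h$, the arc $x_h$ stays in $\B_r(\varphi)$ on $[t,t+h]$. Since $\dist(\cdot,K)$ is convex,
\[
\dist(v_h,K)\le h+\frac1h\int_t^{t+h}w .
\]
As $\eta$ is arbitrary, $\dist(v_h,K)\to0$. By compactness, $v_h$ has a cluster point $v\in K$ as $h\downarrow0$. This $v$ satisfies the first inequality in \eqref{contingent}.

Now let $v=f(t,\varphi,u')$ with $u'\in U(t)$. Choose $u\in\Uad$ such that $u(\sigma)$ is a point of $U(\sigma)$ nearest to $u'$. Let $y$ be a trajectory on $[0,t]$ with control $u$ and $y(t)=\varphi$. Lemma \ref{regular} gives $(\varphi-y(t-h))/h\to v$. By Theorem \ref{dpp} ii), $W(t-h,y(t-h))\le W(t,\varphi)$. The second inequality follows.
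\end{proof}

\begin{theorem}[Comparison]\label{comparison}
Assume {\bf (H)} and {\bf (BU)}.
\begin{itemize}
\item[i)] If $W$ is right calm, $W(T,\cdot)\ge\J$, and \eqref{super} holds for a.e.\ $t$, then $W\ge V_*$.
\item[ii)] If $W$ is left calm, $W(T,\cdot)\le\J$, and \eqref{super} holds with the inequality reversed for a.e.\ $t$, then $W\le V_*$.
\end{itemize}
\end{theorem}

\begin{proof}
i) Let $(t,\varphi)\in\dom W$. Theorem \ref{inv} gives arcs $x_k$ on $[t,T]$ with $x_k(t)=\varphi$, $\Delta(x_k)\le1/k$ and $\J(x_k(T))\le W(t,\varphi)+1/k$. Apply Theorem \ref{dpp} iv).

ii) Let $y\in S_{[t,T]}(\varphi)$ have control $u$ and satisfy $\J(y(T))<\infty$. Reverse time by setting
\begin{gather*}
\widetilde W(s,\psi):=W(T-s,\psi),\qquad\widetilde U(s):=\{u(T-s)\},\\
\widetilde f(s,\cdot,\cdot,\cdot):=-f(T-s,\cdot,\cdot,\cdot).
\end{gather*}
The new dynamics satisfy {\bf (H)}, and $\widetilde W$ is right calm. If $(\xi_t,\xi)\in\partial_M\widetilde W(s,\psi)$, then $(-\xi_t,\xi)\in\partial_MW(T-s,\psi)$. Hence, for a.e.\ $s$, the new Hamiltonian satisfies
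\[
\xi_t+\widetilde H(s,\psi,\xi)=\xi_t-\langle\xi,f(T-s,\psi,u(T-s))\rangle\le\xi_t-H(T-s,\psi,\xi)\le0 .
\]
Apply Theorem \ref{inv} to $\widetilde W$ on $[0,T-t]$, starting from $y(T)$. In the original time, this gives arcs $x_k$ on $[t,T]$ with
\[
x_k(T)=y(T),\qquad\rho(x_k,u)\le1/k,\qquad W(t,x_k(t))\le\J(y(T))+1/k .
\]
Extend $x_k$ and $y$ to $[0,T]$ with the control $u$. Lemma \ref{stab} gives $x_k(t)\to\varphi$, so $W(t,\varphi)\le\J(y(T))$. Thus $W\le V$, and $W\le V_*$ because $W$ is l.s.c.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume {\bf (H)} and {\bf (BU)}. Let $W:[0,T]\times X\to(-\infty,+\infty]$ be l.s.c., with $W(T,\cdot)=\J$. The following are equivalent.
\begin{itemize}
\item[(a)] $W=V_*$.
\item[(b)] $P_W$ is absolutely continuous and, for a.e.\ $t$, \eqref{contingent} holds for all $\varphi$ with $(t,\varphi)\in\dom W$.
\item[(c)] $P_W$ is absolutely continuous and, for a.e.\ $t$ and all $\varphi$ with $(t,\varphi)\in\dom W$,
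\[
\xi_t+H(t,\varphi,\xi)=0\qquad\text{for all }(\xi_t,\xi,q)\in N^F_{\epi W}(t,\varphi,W(t,\varphi)).
\]
\item[(d)] $W$ is calm and, for a.e.\ $t$,
\begin{equation}\label{eq}
\xi_t+H(t,\varphi,\xi)=0\qquad\text{for all }\varphi\in X,\ (\xi_t,\xi)\in\partial_MW(t,\varphi).
\end{equation}
\end{itemize}
A function $W$ with these properties exists if and only if $V_*>-\infty$. This is so if {\bf (FU)} holds, or if $\J$ is bounded from below on bounded sets. If {\bf (FU)} holds, and either {\bf (C)} holds or $\J$ is finite and continuous, then the unique solution is $V$.
\end{theorem}

\begin{proof}
Proposition \ref{solves} shows that (a) implies (b).

Assume (b), and let $(\xi_t,\xi,q)$ be a normal as in (c). Suppose that $D_\uparrow W(t,\varphi)(\tau,v)\le0$, where $\tau=\pm1$. Then there are $h_k\downarrow0$ and $(\tau_k,v_k,\eps_k)\to(\tau,v,0)$ with
\[
(t,\varphi,W(t,\varphi))+h_k(\tau_k,v_k,\eps_k)\in\epi W .
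\]
Hence $\xi_t\tau+\langle\xi,v\rangle\le0$. The first line of \eqref{contingent} now gives $\xi_t+H(t,\varphi,\xi)\le0$, and the second gives the reverse inequality. So (c) holds.

If $(\xi_t,\xi)\in\partial_MW(t,\varphi)$, then $(\xi_t,\xi,-1)$ is a Fr\'echet normal to $\epi W$. With Lemma \ref{ACcalm}, this shows that (c) implies (d). By Theorem \ref{comparison}, (d) implies (a). The remaining assertions follow from Theorem \ref{dpp} i), Theorem \ref{lsc} and \eqref{gronwall}.
\end{proof}

\begin{remark}
Since (c) and (d) are equivalent, $\partial_M$ may be replaced in (d) by the Fr\'echet subdifferential. The equation for horizontal normals, which is the case $q=0$ of (c), is a consequence of (d).
\end{remark}

When $c$ is constant, as in \cite{APS}, calmness can be replaced by a rough bound on proximal subgradients. This identifies $V_*$ among all l.s.c.\ functions by conditions on subgradients and boundary values alone.

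\begin{corollary}
In Theorem \ref{main}, suppose that $c$ is constant. Then $W=V_*$ if and only if \eqref{eq} holds for a.e.\ $t$ and the following two conditions hold:
\begin{itemize}
\item[1)] there is $L$ such that $|\xi_t|\le L(1+\|\varphi\|)(1+\|\xi\|)$ for all $t\in(0,T)$, $\varphi\in X$ and $(\xi_t,\xi)\in\partial_PW(t,\varphi)$;
\item[2)] for $t\in\{0,T\}$ and all $\varphi$, the value $W(t,\varphi)$ is the lower limit of $W(s,\psi)$ as $(s,\psi)\to(t,\varphi)$ with $0<s<T$.
\end{itemize}
\end{corollary}

\begin{proof}
For $W=V_*$, both conditions follow from \eqref{epiAC} and lower semi-continuity. For the converse, it is enough to show that 1) and 2) imply calmness.

We use the following form of the Clarke--Ledyaev inequality (\cite{CL}, \cite[Ch.~3, \S2]{CLSW}). Let $\Psi$ be l.s.c.\ on a Hilbert space and finite at $y_0$, and let $Y$ be nonempty, closed, bounded and convex. Suppose that $\Psi$ is bounded from below on the $\eps$-neighborhood of ${\rm co}(\{y_0\}\cup Y)$, and that
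\[
\alpha<\lim_{\delta\downarrow0}\ \inf_{\dist(y,Y)<\delta}\Psi(y)-\Psi(y_0).
\]
Then $\Psi$ has a proximal subgradient $\zeta$ at a point of that neighborhood such that $\langle\zeta,y-y_0\rangle>\alpha$ for all $y\in Y$.

Extend $W$ by $+\infty$ to $\R\times X$. Let $(t,\varphi)\in\dom W$ with $t<T$, put $L':=L(2+\|\varphi\|)$, and let $h>0$ be small. There is $y_0=(t',\varphi')$ within $h^2$ of $(t,\varphi)$ with $t'>0$ and $W(y_0)\le W(t,\varphi)+h^2$; for $t=0$ this is 2). Take
\[
Y:=\{t'+h\}\times\B_{L'h}(\varphi'),\qquad\alpha:=L'h,\qquad 0<\eps<\min\{t',h\}.
\]
For small $h$, the neighborhood above lies in $(0,T)\times\B_1(\varphi)$, and $W$ is bounded from below on it. A subgradient $\zeta=(\xi_t,\xi)$ as in the conclusion would satisfy $\xi_t-L'\|\xi\|>L'$, contrary to 1). So there is $(s,\psi)$ within $h^2$ of $Y$ with $W(s,\psi)\le W(y_0)+L'h+h^2$. Then $s-t=h+O(h^2)$ and $\dist((\varphi,W(t,\varphi)),P_W(s))=O(h)$. Thus $W$ is right calm with $m=1$. Left calmness is symmetric.
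\end{proof}

\subsection{Sharpness of the hypotheses}

Calmness cannot be omitted from (d). For $f=0$ and $\J=0$, a Cantor function of $t$ that vanishes at $T$ satisfies \eqref{eq} at almost every time. The next example shows that $\partial_M$ cannot be replaced by $\partial_P$. It rests on the known fact that a Lipschitz function may have no proximal subgradient on a set of positive measure; see \cite{CLW}.

\begin{example}\label{counter}
Let $T=1$, let $\Omega$ and $\bU$ be single points, and let $f=0$ and $g=0$. Then $H=0$ and $V=0$, and all hypotheses of the main theorem of \cite{APS} hold.

Construct a Cantor set $E\subset[0,1]$ by removing, at stage $j\ge1$, the central open interval of length $3^{-j-1}$ from each of the $2^{j-1}$ remaining intervals. Its Lebesgue measure is $|E|=2/3$. Put
\[
W(t,\varphi):=|E\cap[t,1]| .
\]
This function is nonnegative and Lipschitz, $W(1,\cdot)=0$, and $W\ne V$. Its epigraph is absolutely continuous and has no nonzero horizontal normals for $0<t<1$.

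If $t\notin E$, then $W$ is locally constant and the equation holds. Let $t$ be a density point of $E$. Then $W$ is differentiable at $(t,\varphi)$, and $(-1,0)$ is the only candidate for a proximal subgradient. The point $t$ is not the left end of an interval of the construction. So, for infinitely many $j$, it lies to the right of the gap removed from its interval at stage $j$. For large such $j$ and $r:=2^{1-j}$,
\[
\frac{W(t-r,\varphi)-W(t,\varphi)-r}{r^2}=-\frac{|[t-r,t]\setminus E|}{r^2}\le-\frac{4^{j-1}}{3^{j+1}},
\]
which tends to $-\infty$. Hence $\partial_PW(t,\varphi)=\emptyset$. Almost every point of $E$ is a density point, so the proximal subgradients of $W$ satisfy the equation at almost every time. The step of \cite{APS} that fails is the passage from proximal inequalities at almost every time to invariance.
\end{example}

\begin{proposition}\label{necessity}
Assume {\bf (H)}(i)--(iii), and let $\bU$ be a single point. Then {\bf (BU)} holds if and only if, for every bounded l.s.c.\ $\J$, exactly one l.s.c.\ function $W$ with $W(T,\cdot)=\J$ satisfies condition {\rm (d)}.
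\end{proposition}

\begin{proof}
One implication is Theorem \ref{main}. Suppose that {\bf (BU)} fails. If two solutions of \eqref{ode} meet at time $\tau$, we can continue both by the same solution after $\tau$. So the set of $\omega$ for which \eqref{ode} has distinct solutions $y_1,y_2$ with $y_1(T)=y_2(T)$ is not null.

The corresponding triples $(\omega,y_1,y_2)$ form a product measurable subset of $\Omega\times C([0,T];\R^n)^2$. We apply the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{CV}. They give a set $\Omega'$ of positive measure on which such pairs can be chosen measurably and with a common bound. On $\Omega\setminus\Omega'$, choose measurably a solution with $y(T)=0$ and put $y_1=y_2=y$. We obtain two distinct trajectories $x_1,x_2$ in $X$ with $x_1(T)=x_2(T)$.

Let $W_i$ equal $0$ on the graph of $x_i$ and $1$ elsewhere. These two functions are distinct, l.s.c.\ and calm, and they have the same terminal values. Off the graph, $W_i$ is locally constant. For a.e.\ $t$, the arc $x_i$ is differentiable at $t$ and satisfies the state equation. At such a time, every mixed subgradient at $(t,x_i(t))$ is orthogonal to $(1,\dot x_i(t))$. So both functions satisfy (d).
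\end{proof}

\appendix

\section{Proof of Lemma \ref{regular}: regular times}\label{app:reg}

For integers $j\ge1$, put $Y_j:=L^2\big(\mu;C(\{|x|\le j\}\times\bU;\R^n)\big)$. The restriction of $f$ defines a map $f_j:[0,T]\to Y_j$. By {\bf (H)}(iii), $f$ remains product measurable when $\mathcal A$ is replaced by a suitable countably generated sub-$\sigma$-algebra. So $f_j$ has separable range and is Bochner integrable. The map $\sigma\mapsto\dist(\cdot,U(\sigma))\in C(\bU)$ is Bochner integrable too, and the distance between its values at $\sigma$ and $t$ is $d_H(U(\sigma),U(t))$. Let $I$ be the set of points of $(0,T)$ that are Lebesgue points of this map, of $c$ and of every $f_j$.

Fix $t\in I$ and $\varphi\in X$. Let $\theta$ be the modulus of continuity of $u\mapsto f(t,\varphi,u)\in X$. It is bounded and nondecreasing, and $\theta(0+)=0$. Put
\[
\beta(r):=\sup\{\|f(t,\psi,u)-f(t,\varphi,u)\|:\psi\in\B_r(\varphi),\ u\in\bU\}.
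\]
By continuity and the compactness of $\bU$, $\beta(r)\to0$ as $r\to0$.

Where $|\psi|>j$ we have $1+|\psi|\le4(|\psi|-j/2)^+$. Splitting $\Omega$ into $\{|\psi|\le j\}$ and $\{|\psi|>j\}$, we see that the required pointwise estimate holds with
\[
\begin{split}
w(\sigma):={}&\|f_j(\sigma)-f_j(t)\|_{Y_j}+4\big(c(\sigma)+c(t)\big)\big(\|(|\varphi|-j/2)^+\|_{L^2}+r\big)\\
&+\beta(r)+\theta\big(d_H(U(\sigma),U(t))\big).
\end{split}
\]
As $s\to t$, the mean of $w$ between $t$ and $s$ tends to
\[
8c(t)\big(\|(|\varphi|-j/2)^+\|_{L^2}+r\big)+\beta(r).
\]
This is at most $\eta$ if $j$ is large and $r$ is small. The last assertion of the lemma follows because taking closed convex hulls does not increase $d_H$. \qed

\section{Absolutely continuous epigraphs}

\begin{lemma}\label{ACcalm}
If $P_W$ is absolutely continuous, then $W$ is calm.
\end{lemma}

\begin{proof}
By symmetry, it is enough to prove right calmness. Fix $j\ge1$, let $B$ be the ball of radius $j+1$ about the origin of $X\times\R$, and put $e(t,s):=\ex(P_W(t)\cap B,P_W(s))$. Let $\delta(\eps)$ be as in the definition of absolute continuity. For $k$ with $T/k<\delta(1/2)$, put $t_i:=iT/k$, and let $m_k$ equal $(k/T)\,e(t_i,t_{i+1})$ on the cell $(t_i,t_{i+1})$.

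Let $A\subset[0,T]$ be measurable, and suppose that $|A|$ and $T/k$ are less than $\delta(\eps)/2$. Then $\int_Am_k$ is at most the integral of $m_k$ over the $\lceil k|A|/T\rceil$ cells where it is largest, which is less than $\eps$. So the sequence $(m_k)$ is uniformly integrable. By the Dunford--Pettis theorem, a subsequence converges weakly in $L^1$ to some $m^j\ge0$.

Let $y\in P_W(t)$ with $\|y\|\le j$, and let $0<s-t<\delta(1/2)$. Starting from $y$, pass through the grid times between $t$ and $s$, and finally to $s$. At each time move to an almost nearest point of the corresponding set $P_W$. The total displacement can be kept below $1$, so all these points lie in $B$. The lengths of the first and last steps tend to zero as $k\to\infty$. Hence $\dist(y,P_W(s))\le\int_t^sm_k+o(1)$, and so $\dist(y,P_W(s))\le\int_t^sm^j$. Definition \ref{calm} is therefore satisfied with
\[
m:=1+\sum_{j\ge1}\frac{2^{-j}m^j}{1+\|m^j\|_{L^1}}.\qedhere
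\]
\end{proof}

\section{Zahorski's lemma}\label{app:zah}

For completeness we prove the form of Zahorski's result used above, by the classical Lusin--Menchoff construction.

For a bounded open set $O\subset\R$, put $\pi_O(y):=\dist(y,\R\setminus O)^{-2}$ for $y\in O$. The measure $(1+\pi_O)\,dy$ on $O$ is locally finite, hence outer regular. If $A\subset O$ is measurable and $x\notin O$, then
\begin{equation}\label{thin}
|A\cap(x-r,x+r)|\le r^2\int_A\pi_O .
\end{equation}
For bounded open sets, write $A\prec O$ if $A\subset O$ and $A$ has density zero at every point outside $O$.

If $A\prec O$, there is $O'$ with $A\prec O'\prec O$. Indeed, the points outside $A$ at which $A$ does not have density zero form a null subset of $O$. Cover it by an open set $A'\subset O$ with $\int_{A'}\pi_O\le1$. By \eqref{thin}, the set $O':=A\cup A'$ has the required property.

Iterating, we obtain open sets $O^q$, for dyadic $q\in[0,1]$, with $O^0=O$, $O^1=A$ and $O^{q'}\prec O^q$ for $q<q'$. Put $\lambda(x):=\sup\{q:x\in O^q\}$, with $\sup\emptyset:=0$. This function is l.s.c., equals $1$ on $A$ and vanishes outside $O$. If $\lambda(x)<q<q'$, then $\{\lambda>q'\}\subset O^{q'}$ has density zero at $x$. So $\lambda$ is bounded and approximately continuous, and is therefore the derivative of its primitive at every point.

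Given the null set $N$, choose bounded open sets $O_1\supset O_2\supset\dots\supset N$ with $\int_{O_{j+1}}(1+\pi_{O_j})\le2^{-j}$. Then $O_{j+1}\prec O_j$ by \eqref{thin}. Let $\lambda_j$ be the function constructed from this pair, and let $z$ be a primitive of the integrable function $\sum_j\lambda_j$.

If $x\in\bigcap_jO_j$, the sum is at least $j$ on the neighborhood $O_{j+1}$ of $x$, for every $j$. Hence $z'(x)=+\infty$. If $x\notin O_j$ for some $j$, then \eqref{thin} gives $\sum_{i>j}\int_{x-r}^{x+r}\lambda_i\le r^2$. Hence $z'(x)=\sum_{i\le j}\lambda_i(x)$ is finite. \qed

\begin{thebibliography}{99}

\bibitem{AMS} M.~S. Aronna, J.~M. Machado and O. Sierra, \emph{Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics}, arXiv:2611.21831, 2026.

\bibitem{APS} M.~S. Aronna, M. Palladino and O. Sierra, \emph{Dynamic programming principle and Hamilton--Jacobi--Bellman equation for optimal control problems with uncertainty}, arXiv:2407.13045, 2024.

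\bibitem{AF} J.-P. Aubin and H. Frankowska, \emph{Set-Valued Analysis}, Birkh\"auser, 1990.

\bibitem{BJ} E.~N. Barron and R. Jensen, \emph{Semicontinuous viscosity solutions for Hamilton--Jacobi equations with convex Hamiltonians}, Comm. Partial Differential Equations 15 (1990), 1713--1742.

\bibitem{Basco} V. Basco, \emph{Weak epigraphical solutions to Hamilton--Jacobi--Bellman equations on infinite horizon}, arXiv:2208.08720, 2022.

\bibitem{BF} V. Basco and H. Frankowska, \emph{Hamilton--Jacobi--Bellman equations with time-measurable data and infinite horizon}, NoDEA Nonlinear Differential Equations Appl. 26 (2019).

\bibitem{BK} P. Bettiol and N. Khalil, \emph{Necessary optimality conditions for average cost minimization problems}, Discrete Contin. Dyn. Syst. Ser. B 24 (2019), 2093--2124.

\bibitem{BV} P. Bettiol and R.~B. Vinter, \emph{The Hamilton Jacobi equation for optimal control problems with discontinuous time dependence}, SIAM J. Control Optim. 55 (2017), 1199--1225.

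\bibitem{Bothe92} D. Bothe, \emph{Multivalued differential equations on graphs}, Nonlinear Anal. 18 (1992), 245--252.

\bibitem{Bothe26} D. Bothe, \emph{Existence and qualitative theory for nonlinear accretive evolutions with Carath\'eodory forcing}, arXiv:2608.18338, 2026.

\bibitem{CV} C. Castaing and M. Valadier, \emph{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Math. 580, Springer, 1977.

\bibitem{CL} F.~H. Clarke and Yu.~S. Ledyaev, \emph{Mean value inequalities in Hilbert space}, Trans. Amer. Math. Soc. 344 (1994), 307--324.

\bibitem{CLR} F.~H. Clarke, Yu.~S. Ledyaev and M.~L. Radulescu, \emph{Approximate invariance and differential inclusions in Hilbert spaces}, J. Dynam. Control Systems 3 (1997), 493--518.

\bibitem{CLSW} F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern and P.~R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{CLW} F.~H. Clarke, Yu.~S. Ledyaev and P.~R. Wolenski, \emph{Proximal analysis and minimization principles}, J. Math. Anal. Appl. 196 (1995), 722--735.

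\bibitem{Fr} H. Frankowska, \emph{Lower semicontinuous solutions of Hamilton--Jacobi--Bellman equations}, SIAM J. Control Optim. 31 (1993), 257--272.

\bibitem{FPR} H. Frankowska, S. Plaskacz and T. Rze\.zuchowski, \emph{Measurable viability theorems and the Hamilton--Jacobi--Bellman equation}, J. Differential Equations 116 (1995), 265--305.

\bibitem{Ishii} H. Ishii, \emph{Hamilton--Jacobi equations with discontinuous Hamiltonians on arbitrary open sets}, Bull. Fac. Sci. Engrg. Chuo Univ. 28 (1985), 33--77.

\bibitem{JK} J. Jiang and C. Keller, \emph{Viability for locally monotone evolution inclusions and lower semicontinuous solutions of Hamilton--Jacobi--Bellman equations in infinite dimensions}, arXiv:2408.02915, 2024.

\bibitem{Ross} I.~M. Ross, R.~J. Proulx, M. Karpenko and Q. Gong, \emph{Riemann--Stieltjes optimal control problems for uncertain dynamic systems}, J. Guid. Control Dyn. 38 (2015), 1251--1263.

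\bibitem{Scagliotti} A. Scagliotti, \emph{Optimal control of ensembles of dynamical systems}, ESAIM Control Optim. Calc. Var. 29 (2023); arXiv:2203.16485.

\bibitem{SS} A. Scagliotti and T.~M. Surowiec, \emph{Risk-averse ensemble control for control-affine systems}, arXiv:2605.02791, 2026.

\bibitem{Warga} J. Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, 1972.

\bibitem{Zah} Z. Zahorski, \emph{\"Uber die Menge der Punkte, in welchen die Ableitung unendlich ist}, T\^ohoku Math. J. 48 (1941), 321--330.

\bibitem{Zuazua} E. Zuazua, \emph{Averaged control}, Automatica 50 (2014), 3077--3087.

\end{thebibliography}

\end{document}
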